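\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\hHD}{\widehat{\mathrm{HD}}}
\newcommand{\Exp}{\mathrm{Exp}}
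\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{\bf The Limits of Finding Super-spreaders\\ in SIS and SIRS Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an epidemic on an unknown $n$-vertex network in which boundedly many super-spreaders have degree at least $n^\alpha$ and all other degrees are at most $d=n^{o(1)}$. For Susceptible-Infected-Susceptible (SIS) dynamics, Sridhar and Ghosh showed that more than $2/\alpha$ re-infections expose a super-spreader, for every $\alpha\in(0,1)$. The barrier at degree $\sqrt n$ known for epidemics without re-infection is therefore absent.

We determine how far this result can be improved and how much immunity it tolerates. Let each recovery be followed by an unobserved, exponentially distributed immune period with mean of order $n^{-\theta}$, so that $\theta=\infty$ is the SIS model and $\theta=0$ is the usual SIRS model. For initially infected super-spreaders and a fixed observation window, we show that each re-infection shrinks the list of suspects by a factor $n^{J-o(1)}$, where $J=4\alpha-2$ if $\theta<2\alpha-1$ and $J=\min\{\theta,\alpha\}$ otherwise. For $d\ge\log^2 n$ we prove a matching worst-case lower bound, with three consequences. The exact threshold in the SIS model is $1/\alpha$ re-infections. The optimal exponent drops by half at $\theta=2\alpha-1$ when $\alpha>1/2$. In the usual SIRS model the $\sqrt n$ barrier returns: a constant window suffices for $\alpha>1/2$, whereas for $\alpha<1/2$ the optimal window has length $\Theta(d\log n)$.
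\end{abstract}

\section{Introduction}

Vaccinating the best-connected individuals is an effective way to slow an epidemic \cite{pastor}, but the contact network that would identify them is seldom known. One can try to learn the network from the epidemic itself \cite{elahi}. If only the high-degree vertices (super-spreaders, or \emph{hubs}) are wanted, much less data may be enough.

Sridhar and Ghosh \cite{SG} proved a strong result of this kind for the Susceptible-Infected-Susceptible (SIS) process. A hub of degree $n^\alpha$ is re-infected by its neighbors almost immediately after it recovers. Once this has happened more than $2/\alpha$ times, which takes constant time, the hub can be told apart from all vertices of degree $n^{o(1)}$. This holds for every $\alpha\in(0,1)$, in contrast with the Susceptible-Infected (SI) process, where a constant number of epidemics suffices for $\alpha>1/2$ but not for $\alpha<1/2$ \cite{MS,BMS}. Two questions follow. Could an estimator that uses the whole population's data be substantially faster? And is it re-infection that removes the barrier at $\sqrt n$, or only \emph{immediate} re-infection?

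In this paper we answer both questions. After each recovery we insert an unobserved exponential immune period with mean of order $n^{-\theta}$. The value $\theta=\infty$ gives the SIS process, and $\theta=0$ gives the usual Susceptible-Infected-Recovered-Susceptible (SIRS) process. The answers are governed by the exponent
\begin{equation}\label{eq:J}
J=J(\alpha,\theta):=
\begin{cases}
4\alpha-2 & \text{if } \theta<2\alpha-1,\\
\min\{\theta,\alpha\} & \text{if } \theta\ge 2\alpha-1.
\end{cases}
\end{equation}
An initially infected hub that is re-infected $K$ times in a fixed window can be placed on a list with at most $n^{1-KJ+o(1)}$ false positives (Theorem~\ref{thm:upper}). When the low degrees are allowed to reach $d\ge\log^2 n$, a list of size $O(n^{1-KJ})$ is impossible in the worst case if $KJ>0$, and a list of size $o(n)$ is impossible if $KJ=0$ (Theorem~\ref{thm:lower}). Under these assumptions we obtain the following picture.
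\begin{itemize}
\item In the SIS model, $K$ re-infections identify a hub if and only if $K>1/\alpha$. The bound of \cite{SG} can be improved by a factor of two and no further.
\item For $\alpha>1/2$, the value of a re-infection is neither monotone nor continuous in the length of immunity. As $\theta$ increases, $J$ is first constant, then drops by half at $\theta=2\alpha-1$, and then climbs to $\alpha$. For $\alpha>2/3$, a re-infection after long immunity is \emph{more} informative than one in the SIS model.
\item In the usual SIRS model the $\sqrt n$ barrier returns, although hubs are re-infected again and again. For $\alpha<1/2$ the optimal window has length $\Theta(d\log n)$ (Theorem~\ref{thm:long}).
\end{itemize}

\emph{Related work.}
Mossel and Sridhar \cite{MS} introduced the problem for SI cascades. They located hubs with $\alpha>3/4$ by matching infection times to jumps in the total infection rate. For $\alpha<1/2$ and $d\ge\log^2n$, they proved that $\Omega(\log n/\log\log n)$ cascades are needed, by hiding the hub's neighbors in a sparse mixture. Brandenberger, Mossel and Sridhar \cite{BMS} reached all $\alpha>1/2$, for hubs that are far apart in the graph, using high-order finite differences of the infection curve. The closest work is \cite{SG}, which treats $\theta=\infty$ and gives no lower bound. Recent probabilistic work on the SIRS process studies its survival on stars, expanders and power-law networks \cite{friedrich,HDM}.

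Our estimators build on these papers. For $\theta\ge2\alpha-1$ we use the algorithm of \cite{SG} with a different threshold. For $\theta<2\alpha-1$ we use the statistic of \cite{BMS}, and our analysis of it allows recoveries, fast waning and adjacent hubs. The lower bounds are our main technical contribution. They borrow the random neighborhood of \cite{MS}, but they must also work above $\sqrt n$, where the \emph{presence} of a hub cannot be hidden. We therefore compare the epidemic with one driven by an anonymous external source, which imitates the hub as closely as the data can resolve.

\emph{Notation.}
Graphs have vertex set $V$ with $|V|=n$, and $\cN(v)$ is the neighborhood of $v$. Limits are taken as $n\to\infty$ along an arbitrary sequence of graphs and initial states, and ``w.h.p.'' means with probability $1-o(1)$. Constants $c,C>0$ and implied constants may depend on any parameter that is fixed as $n$ grows.

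\emph{Organization.}
Section~\ref{sec:results} gives the model, the results and the algorithms. Section~\ref{sec:upper} analyzes the algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions and main results}\label{sec:results}

\subsection{The SIRS model}

Each vertex of a graph $G$ is susceptible, infected or immune. Let $\cS(t)$ and $\cI(t)$ be the susceptible and infected sets at time $t$. A susceptible vertex $v$ becomes infected at rate $\beta|\cN(v)\cap\cI(t)|$. An infected vertex recovers, and becomes immune, at rate $\gamma$. An immune vertex becomes susceptible at rate
\[
\rho=\rho_0n^{\theta}.
\]
The parameters $\beta,\gamma,\rho_0>0$ and $\theta\in[0,\infty]$ are fixed. For $\theta=\infty$, a recovered vertex is susceptible at once.

As in \cite{SG}, the graph is unknown and the data are the infection and recovery times in $[0,T]$. That is, we observe $X_v(t):=\one\{v\in\cI(t)\}$ for all $v\in V$ and $t\le T$. The loss of immunity is not observed. We also keep the degree assumption of \cite{MS,SG}.

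\begin{assumption}\label{as:graph}
The set $\HD$ of vertices of degree at least $D=n^\alpha$, called hubs, has at most $m$ elements. Every vertex of $V_0:=V\setminus\HD$ has degree at most $d$. Here $m$ and $\alpha\in(0,1)$ are fixed and $1\le d=n^{o(1)}$.
\end{assumption}

Let $I_k(v)$ be the time of the $k$th infection of $v$, with $I_1(v)=0$ if $v$ starts infected. Let $R_k(v)$ be the time of the following recovery, and $S_k(v)$ the time at which the resulting immunity ends. We call $[R_k(v),I_{k+1}(v))$ the $k$th \emph{gap} of $v$. The observable times $R_1(v)<I_2(v)<R_2(v)<\cdots$ are the \emph{switches} of $v$, and $M_v(T)$ is the number of them in $[0,T]$. Thus $K$ re-infections make $2K$ switches. When $\theta>0$ the gaps of a hub are very short, so its switches come in pairs. Accordingly, we call an integer $M\ge0$ \emph{admissible} if $M$ is even or $\theta=0$.

\subsection{The limits of estimating high-degree vertices}

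Our first result says what $M$ switches achieve.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:graph} hold and let $J>0$. Fix $T,\epsilon>0$ and an admissible $M\ge1$. The initial state is arbitrary, except that all hubs are initially infected if $\theta<2\alpha-1$. There is an estimator $\hHD$, depending only on $n,\alpha,\theta,M,\epsilon$, which w.h.p.\ contains every hub $v$ with $M_v(T)\ge M$ and at most $n^{1-MJ/2+\epsilon}$ other vertices. In particular, if $MJ>2$ and $\epsilon$ is small enough, then w.h.p.
\[
\hHD=\{v\in\HD: M_v(T)\ge M\}.
\]
\end{theorem}

The matching lower bound needs no special graph. It holds when a hub is planted in any roughly regular network of degree at least of order $\log^2n$, even if that network is known.

\begin{definition}[Planted model]\label{def:planted}
Let $\log^2n\le d=n^{o(1)}$, and let $H$ be any graph on $V$ with all degrees in $[d/2,d-1]$. Split $V$ into sets $A$ and $B$ whose sizes differ by at most one. Choose $u\in A$ uniformly, and let $U$ contain each vertex of $B$ independently with probability $p:=4D/n$. Form $G$ from $H$ by joining $u$ to every vertex of $U$, and start with all vertices infected. Estimators may depend on $H$, $A$ and all parameters.
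\end{definition}

Call $(u,U)$ \emph{typical} if $D\le|U|\le3D$ and $U$ contains no $H$-neighbor of $u$. This holds w.h.p., and then $G$ satisfies Assumption~\ref{as:graph} with $\HD=\{u\}$. In the atypical case, a repeated edge is counted twice.

\begin{theorem}\label{thm:lower}
In the planted model, fix $T>0$ and an admissible $M\ge0$. Let $\hHD$ be any estimator with $|\hHD|\le b$, where $b=O(n^{1-MJ/2})$ and $b=o(n)$. Then
\[
\p\big(u\in\hHD,\ M_u(T)\le M\big)=o(1).
\]
\end{theorem}

Together, the theorems give the best success probability for every window length. For $\theta>0$, let $M_\infty(T)$ be twice a $\Poi(\gamma T)$ variable. For $\theta=0$, let it be the number of jumps in $[0,T]$ of a two-state chain whose holding times are $\Exp(\gamma),\Exp(\rho),\Exp(\gamma),\dots$

\begin{corollary}\label{cor:minimax}
Fix $T>0$ and let $d\ge\log^2n$. Consider all graphs satisfying Assumption~\ref{as:graph} with exactly one hub, and all initial states in which the hub is infected. The largest worst-case probability with which an estimator can name the hub converges to $\p(J\,M_\infty(T)>2)$. For $\theta>0$ this limit is
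\[
\p\big(\Poi(\gamma T)>1/J\big).
\]
\end{corollary}

In the SIS model, the optimal window for limiting error probability $\delta\le1/2$ is therefore the $(1-\delta)$-quantile of a $\mathrm{Gamma}(\lfloor1/\alpha\rfloor+1,\gamma)$ variable. It has order $\alpha^{-1}+\log(1/\delta)$, compared with the bound $\alpha^{-1}\log(1/\delta)$ of \cite{SG}. Table~\ref{tab} illustrates the effect of immunity.

\begin{table}[t]
\centering
\begin{tabular}{c|cccc|c}
 & $\theta=0.1$ & $\theta=0.2$ & $\theta=0.4$ & SIS & SIS, bound of \cite{SG}\\\hline
$\alpha=0.4$ & 11 & 6 & 3 & 3 & 6\\
$\alpha=0.6$ & 3 & 6 & 3 & 2 & 4\\
$\alpha=0.8$ & 1 & 1 & 1 & 2 & 3
\end{tabular}
\caption{The number $\lfloor1/J\rfloor+1$ of re-infections that is necessary and sufficient to name the hub, in the setting of Corollary~\ref{cor:minimax}.}
\label{tab}
\end{table}

For $\theta=0$ and $\alpha>1/2$, the limit in Corollary~\ref{cor:minimax} tends to one as $T$ grows. For $\theta=0$ and $\alpha\le1/2$ we have $J=0$, and the limit is zero for every $T$. Our last result gives the correct window length when $\alpha<1/2$.

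\begin{theorem}\label{thm:long}
Let $\theta=0$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:graph} hold, with all hubs initially infected. There are a constant $C=C(\beta,\gamma,\rho)$ and an estimator, depending on $n,d,\beta,\rho$, such that $\hHD=\HD$ w.h.p.\ whenever $T\ge Cd\log n$.
\item[(b)] In the planted model, let $\alpha<1/2$ and $T=o(d\log n)$, and fix $\epsilon>0$. Every estimator with $|\hHD|\le n^{1-\epsilon}$ has $\p(u\in\hHD)=o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Implications for epidemic control]
The list size can be read as a vaccine budget. In the planted model with $KJ\le 1$, reaching the hub after $K$ re-infections takes $n^{1-KJ+o(1)}$ doses. If $\theta=0$ and $\alpha\le1/2$, any campaign of $o(n)$ doses based on a fixed window misses the hub w.h.p.
\end{remark}

\subsection{The estimation algorithms}

A hub leaves two kinds of evidence. The first is that its gaps are short, of length about $1/\rho+1/D\approx n^{-\min\{\theta,\alpha\}}$. A low-degree vertex produces such a gap with probability at most about $n^{-\min\{\theta,\alpha\}}$. This explains the second line of \eqref{eq:J} and leads to Algorithm~\ref{alg:gap}, which is the test of \cite{SG}.

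The second kind of evidence is that the infection rate of the population, which is at most $n^{1+o(1)}$, falls by about $D$ during each gap of the hub. Over a time $h$, the deficit $Dh$ exceeds the noise $\sqrt{nh}$ once $h\gg n^{1-2\alpha}$. So the gap is visible in the population's data when $\theta<2\alpha-1$. In that case \emph{both} of its ends can be dated to within $n^{1-2\alpha}$, and an impostor must match both. This explains the first line of \eqref{eq:J} and the factor of two at the boundary.

To find these times we use the finite differences of \cite{BMS}, which cancel smooth trends. Let $N(t)$ be the total number of infections in $(0,t]$, and define
\begin{equation}\label{eq:nabla}
\nabla(t):=\sum_{i=0}^r(-1)^i\binom ri N(t+h-ih),\qquad t\in[rh,T-h].
\end{equation}
Both algorithms take as input the data, the number $M$ and a small constant $\eta>0$.

\begin{algorithm}[h]
\caption{Gap test, for $\theta\ge2\alpha-1$ and $\theta>0$}\label{alg:gap}
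\begin{algorithmic}[1]
\State Set $h:=n^{-J+\eta}$.
\State Return all $v$ with $M_v(T)\ge M$ whose first $M/2$ gaps have length at most $h$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Jump test, for $\theta<2\alpha-1$}\label{alg:jump}
\begin{algorithmic}[1]
\State Set $g:=2\alpha-1-\theta$, $r:=\lceil3/g\rceil$ and $h:=n^{1-2\alpha+\eta}$.
\State Call $t\in[rh,T-h]$ an \emph{alarm} if $|\nabla(t)|\ge n^{1-\alpha+3\eta/4}$.
\State Return all $v$ with $M_v(T)\ge M$ whose first $M$ switches are alarms.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the algorithms: Proofs of Theorems \ref{thm:upper} and \ref{thm:long}(a)}\label{sec:upper}

We construct the epidemic from independent Poisson processes. Each vertex has \emph{recovery marks} at rate $\gamma$, \emph{waning marks} at rate $\rho$, and \emph{infection marks} $(t,y)\in(0,\infty)^2$ with intensity $\beta$. We call $y$ the height of the mark. A recovery mark ends an infection, and a waning mark ends an immune period. A mark $(t,y)$ infects a susceptible vertex that has at least $y$ infected neighbors just before $t$. If $\rho=\infty$, every time counts as a waning mark. Note that a vertex of $V_0$ can be infected only by marks of height at most $d$.

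\subsection{Re-infection of a hub and the gap test}

The first lemma extends \cite[Lemma III.1]{SG} to allow immunity, with a polynomial error bound. Related estimates for SIRS stars appear in \cite{HDM}.

\begin{lemma}\label{lem:echo}
For each $\epsilon\in(0,\alpha)$ there is $c>0$ such that, for large $n$, every hub $v$ and every $k\ge1$,
\[
\p\big(I_k(v)<\infty,\ I_{k+1}(v)-S_k(v)>n^{-\alpha+\epsilon}\big)\le n^{-c}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon':=\epsilon/(\gamma+4)$, and condition on the history up to $I_k=I_k(v)$. The times $R_k$ and $S_k$ are determined by the later recovery and waning marks of $v$. Except with probability $n^{-\Omega(1)}$, they satisfy $R_k-I_k\ge n^{-\epsilon'}$ and $S_k-I_k\le\epsilon'\log n$. Condition on such values.

Call a neighbor of $v$ \emph{lasting} if it has no recovery mark in $[I_k,S_k+1]$, a waning mark in the first half of $[I_k,R_k]$, and an infection mark of height at most $1$ in the second half. Since $v$ is infected on $[I_k,R_k)$, a lasting neighbor is infected throughout $[R_k,S_k+1]$, whatever its state at time $I_k$. Neighbors are lasting independently, each with probability $\Omega(n^{-(\gamma+2)\epsilon'})$. By a Chernoff bound, at least $y:=n^{\alpha-(\gamma+3)\epsilon'}$ of them are lasting, except with probability $\exp(-n^{\Omega(1)})$. Finally, $v$ has an infection mark of height at most $y$ in $(S_k,S_k+n^{-\alpha+\epsilon}]$, except with probability $\exp(-\beta n^{\epsilon'})$.
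\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\theta\ge2\alpha-1$]
Here $J=\min\{\theta,\alpha\}>0$, so $M$ is even. Run Algorithm~\ref{alg:gap} with $\eta<\min\{\epsilon/(2M),J\}$. Since $\rho h\to\infty$, the first $M/2$ immune periods of each hub are w.h.p.\ at most $h/2$. By Lemma~\ref{lem:echo}, so are the delays $I_{k+1}-S_k$ that follow them. Hence w.h.p.\ every hub with $M_v(T)\ge M$ is returned.

A gap of $w\in V_0$ has length at most $h$ only if $w$ has an infection mark of height at most $d$ within time $h$ after the recovery. Given the past, this has probability at most $\beta dh$. The expected number of returned vertices of $V_0$ is thus at most $n(\beta dh)^{M/2}\le n^{1-MJ/2+\epsilon/2}$ for large $n$. Markov's inequality completes the proof.
\end{proof}

\subsection{The jump test}

Now let $\theta<2\alpha-1$, and run Algorithm~\ref{alg:jump} with $\eta<\min\{\epsilon/(2M),g/2\}$. Every vertex of $V_0$ changes state at rate at most $\kappa:=\beta d+\gamma+\rho=n^{\theta+o(1)}$. For large $n$,
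\begin{equation}\label{eq:kh}
\kappa h\le n^{-g/2}.
\end{equation}
For a configuration $\xi$ of all the states, let $\xi^w$ be the result of moving $w$ to its next state, and let $c_w(\xi)$ be the rate of that move. The generator of the dynamics with the hubs frozen is
\[
\cL f(\xi):=\sum_{w\in V_0}c_w(\xi)\big(f(\xi^w)-f(\xi)\big).
\]
Let $f_1(\xi)$ be the total infection rate of the susceptible vertices of $V_0$, and put $f_{j+1}:=\cL f_j$. These functions depend on a hub only through whether it is infected.

\begin{lemma}\label{lem:local}
For each fixed $j\ge1$ there is $q_j=n^{o(1)}\kappa^{j-1}$ such that $|f_j|\le nq_j$. Moreover, changing the state of one vertex $v$ changes $f_j$ by at most $q_j$ if $v\in V_0$, and by at most $\deg(v)q_j$ if $v$ is a hub.
\end{lemma}

\begin{proof}
Write $f_j=\sum_{w\in V_0}f_{j,w}$, where $f_{1,w}\le\beta d$ is the contribution of $w$ to $f_1$ and $f_{j+1,w}=\cL f_{j,w}$. The ball of radius $j$ around $w$ in the subgraph induced by $V_0$ has at most $(d+1)^j$ vertices. By induction, $f_{j,w}$ depends only on this ball and the hubs adjacent to it. Only vertices of the ball contribute to $\cL f_{j,w}$, so $\|f_{j+1,w}\|_\infty\le2\kappa(d+1)^j\|f_{j,w}\|_\infty$. Hence $\|f_{j,w}\|_\infty\le n^{o(1)}\kappa^{j-1}$. A vertex of $V_0$ affects at most $(d+1)^j$ of the terms $f_{j,w}$, and a hub $v$ affects at most $\deg(v)(d+1)^j$ of them.
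\end{proof}

\begin{lemma}\label{lem:expansion}
W.h.p.\ the following hold for all $t\in[rh,T-h]$, where $s:=t-(r-1)h$.
\begin{enumerate}
\item[(a)] If no hub switches in $(s,t+h]$, then $|\nabla(t)|\le n^{o(1)}\sqrt{nh}$.
\item[(b)] If the only hub switch in $(s,t+h]$ is a switch of $v$ at time $t$, then
\[
|\nabla(t)|\ge\beta h\,|\cN(v)\cap V_0\cap\cS(t)|-n^{-g/2+o(1)}h\deg(v)-n^{o(1)}\sqrt{nh}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_0(t)$ count the infections of vertices of $V_0$ in $(0,t]$. In both cases, replacing $N$ by $F_0$ in \eqref{eq:nabla} changes $\nabla(t)$ by at most $1$. For $j\ge1$, let $F_j(t)$ be the value of $f_j$ at time $t$. Compensating the jumps made by vertices of $V_0$ gives, for $j\ge0$,
\begin{equation}\label{eq:dynkin}
F_j(t)=F_j(0)+\int_0^tF_{j+1}(y)\,dy+W_j(t)+\Xi_j(t).
\end{equation}
Here $W_j$ is a martingale and $\Xi_j$ is the sum of the jumps of $F_j$ at hub switches, so $\Xi_0=0$.

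We use the following Bernstein inequality \cite[Lemma 2.1]{vdG}. If a martingale starts at $0$, has jumps bounded by $a$ and has predictable quadratic variation at most $a^2\Sigma$, then it ever reaches $az$ with probability at most $\exp(-z^2/(2\Sigma+2z))$. On an interval of length $h$, this applies to $\pm W_0$ with $(a,\Sigma)=(1,\beta dnh)$. For $j\ge1$ it applies to $\pm W_j$ with $(a,\Sigma)=(q_j,\kappa nh)$. Take $z=\sqrt\Sigma\log n$, and use a union bound over the $O(1/h)$ intervals of a grid. Since $h^jq_j\sqrt\kappa=n^{o(1)}(\kappa h)^j\kappa^{-1/2}\le n^{o(1)}$, we find that w.h.p.
\begin{equation}\label{eq:osc}
h^j|W_j(y)-W_j(s)|\le n^{o(1)}\sqrt{nh}
\quad\text{for all } 0\le j<r \text{ and } 0\le s\le y\le\min\{s+rh,T\}.
\end{equation}

Let $\cA$ denote integration from $s$. Iterating \eqref{eq:dynkin} gives, for $y\in[s,t+h]$,
\[
F_0(y)=\sum_{j<r}F_j(s)\frac{(y-s)^j}{j!}+\sum_{j<r}\cA^j[W_j-W_j(s)](y)+\cA^r[F_r](y)+\sum_{j<r}\cA^j[\Xi_j-\Xi_j(s)](y).
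\]
The $r$th difference in \eqref{eq:nabla} annihilates the first sum. The second sum is at most $n^{o(1)}\sqrt{nh}$ in absolute value, by \eqref{eq:osc}. The third term is at most $(rh)^rnq_r\le n^{1+o(1)}(\kappa h)^r=o(1)$, by \eqref{eq:kh} and the choice of $r$. In case (a) the last sum is zero, which proves (a).

In case (b), let $e_j$ be the jump of $F_j$ at $t$. The last sum equals $\sum_{1\le j<r}e_j(y-t)_+^j/j!$. It vanishes at every point used in \eqref{eq:nabla} except $t+h$, so it contributes $\sum_{1\le j<r}e_jh^j/j!$ to $\nabla(t)$. We have $|e_1|=\beta|\cN(v)\cap V_0\cap\cS(t)|$. For $j\ge2$, Lemma~\ref{lem:local} and \eqref{eq:kh} give $|e_j|h^j\le n^{-g/2+o(1)}h\deg(v)$.
\end{proof}

To control false positives, we tie the hub switches to a set that is independent of the marks of $V_0$. Let $\cT$ consist of the recovery marks of hubs in $[0,T]$ and, for each of these, the next waning mark of the same hub. Put $\delta:=1/(d\log n)$, and note that $\delta\ge rh$ for large $n$.

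\begin{lemma}\label{lem:regular}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $|\cT|\le\log n$, and every hub switch in $[0,T]$ is within $h$ of $\cT$.
\item[(b)] The hub switches in $[0,T]$ lie in $[\delta,T-h]$ and are more than $rh$ apart.
\item[(c)] $|\cN(v)\cap V_0\cap\cS(t)|\ge c\delta^2\deg(v)$ for every hub $v$ and every $t\in[\delta,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E|\cT|\le2m\gamma T$. If $v$ is a hub and $R_k(v)\le T$, then $R_k(v)$ and $S_k(v)$ belong to $\cT$. By Lemma~\ref{lem:echo}, w.h.p.\ $I_{k+1}(v)-S_k(v)\le n^{-\alpha+\eta}\le h$ for all hubs $v$ and all $k\le\log n$.

(b) The points of $\cT$ are stopping times. Each is followed within time $2rh$ by another recovery or waning mark of a hub with probability $O(\kappa h)=o(1)$. So w.h.p.\ the points of $\cT$ are more than $2rh$ apart. In the proof of (a), distinct switches were assigned to distinct points of $\cT$, and each switch came at most $h$ after its point. This gives the separation. Also, w.h.p.\ no hub has a recovery mark in $[0,\delta]$, or a recovery or waning mark in $[T-2h,T]$.

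(c) Fix an integer $1\le i\le T/\delta$. Suppose that $w\in V_0$ has no infection mark of height at most $d$ in $[(i-1)\delta,(i+1)\delta]$, has a recovery mark in the first half of $[(i-1)\delta,i\delta]$, and has a waning mark in the second half. Then $w$ is susceptible throughout $[i\delta,(i+1)\delta]$. These events are independent over $w$ and have probability $\Omega(\delta^2)$. A hub $v$ has at least $\deg(v)-m$ neighbors in $V_0$. Apply a Chernoff bound and a union bound over $i$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\theta<2\alpha-1$]
Suppose that the conclusions of Lemmas~\ref{lem:expansion} and~\ref{lem:regular} hold. We have $\sqrt{nh}=n^{1-\alpha+\eta/2}$, $Dh=n^{1-\alpha+\eta}$ and $\delta=n^{-o(1)}$. So every hub switch $t\le T$ has $|\nabla(t)|\ge n^{1-\alpha+\eta-o(1)}$ and is an alarm. Hence all hubs with $M_v(T)\ge M$ are returned.

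Conversely, every alarm is within $rh$ of a hub switch, and hence within $(r+1)h$ of $\cT$. The switches of $w\in V_0$ are among its recovery marks and its infection marks of height at most $d$. These form a Poisson process of rate $\gamma+\beta d$ that is independent of $\cT$. Given $\cT$ with $|\cT|\le\log n$, this process has at least $M$ points within $(r+1)h$ of $\cT$ with probability at most
\[
\big((\gamma+\beta d)\cdot2(r+1)h\log n\big)^M=n^{-MJ/2+M\eta+o(1)}.
\]
Summing over $w$ and applying Markov's inequality completes the proof.
\end{proof}

\subsection{Long windows: Proof of Theorem \ref{thm:long}(a)}

Put $h:=1/(8\beta d)$, $q:=1-e^{-\rho h}=\Theta(1/d)$ and $K:=\lceil48q^{-1}\log n\rceil$. Call a gap \emph{short} if its length is at most $h$. Return the vertices $v$ for which $I_{K+1}(v)\le T$ and at least $Kq/4$ of the first $K$ gaps are short.

A short gap of $w\in V_0$ requires an immune period of at most $h$, followed within time $h$ by an infection mark of height at most $d$. Given the past, this has probability at most $q\beta dh=q/8$. So $w$ is returned with probability at most $\p(\Bin(K,q/8)\ge Kq/4)\le e^{-Kq/24}\le n^{-2}$.

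Now let $v$ be a hub. Since $K=n^{o(1)}$, Lemma~\ref{lem:echo} shows that w.h.p.\ $I_{k+1}(v)-S_k(v)\le n^{-\alpha/2}\le h/2$ for all $k\le K$. The infectious and immune periods of $v$ are independent $\Exp(\gamma)$ and $\Exp(\rho)$ variables. (If $v$ is infected only finitely often, extend the two sequences by independent copies.) Each immune period is at most $h/2$ with probability $1-\sqrt{1-q}\ge q/2$. By a Chernoff bound, w.h.p.\ at least $Kq/4$ of the first $K$ gaps are short. By the law of large numbers, w.h.p.\ $I_{K+1}(v)\le2K(1/\gamma+1/\rho)\le Cd\log n$. \qed

\section{Lower bounds: Proofs of Theorems \ref{thm:lower} and \ref{thm:long}(b)}\label{sec:lower}

We work in the planted model with $T\le n$. Write $\p_{u,U}$ for the law given $(u,U)$, and $\Q$ for the law of the epidemic on $H$ alone. Estimates under $\p_{u,U}$ are uniform over typical pairs. Constants do not depend on $T$ unless $T$ is said to be fixed.

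We will split the likelihood ratio into a factor for the hub's own gaps and a factor for its neighbors. These correspond to the two algorithms, and we bound each in turn.

\subsection{The epidemic stays active}

Let $Z_v(t)$ be the number of infected $H$-neighbors of $v$, and let $N_v(t)$ count the infections of $v$ in $(0,t]$. Let $\tau$ be the first time at which one of the following fails:
\begin{equation}\label{eq:tau}
\min_vZ_v(t)\ge c_0d,\qquad|U\cap\cI(t)|\ge c_0D,\qquad\max_vN_v(t)\le C_0(T+\log n).
\end{equation}

\begin{lemma}\label{lem:active}
There are constants $c_0,C_0>0$ such that $\p_{u,U}(\tau\le T+1)=o(1)$ for typical $(u,U)$.
\end{lemma}

\begin{proof}
The count $N_v$ is at most the number of recovery marks of $v$, so the third condition follows from a Poisson tail bound.

Call a vertex \emph{$0$-good} if it has no recovery mark in $[0,1]$. For $k\ge1$, call it \emph{$k$-good} if it has no recovery mark in $[k-1,k+1]$, a waning mark in $[k-1,k-\frac12]$, and an infection mark of height at most $1$ in $(k-\frac12,k]$. For each $k$ these events are independent over vertices, with probability at least a constant $q_0>0$. Put $c_0:=q_0/4$. Since $d\ge\log^2n$, Chernoff and union bounds give the following w.h.p.: for all $k\le T+1$, every $H$-neighborhood contains at least $c_0d$ vertices that are $k$-good, and $U$ contains at least $c_0D$.

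On this event, every $k$-good vertex is infected throughout $[k,k+1]$. This is clear for $k=0$. If it holds for $k-1$, then every vertex has an infected neighbor throughout $[k-1,k]$. The marks of a $k$-good vertex then ensure that it is infected by time $k$ and stays infected until time $k+1$.
\end{proof}

\subsection{The likelihood ratio}

We give the estimator more data by also revealing $Y_w(t):=\one\{w\in\cS(t)\}$ for all $w\in B$. From now on, likelihoods refer to these enlarged data. We use the standard likelihood formula for point processes \cite{bremaud}: the density of a path is the product of the intensities at its jumps, times $\exp(-\int\text{total intensity})$.

The density of a complete trajectory is thus a product over vertices. The factor of $v$ involves only its own path and its \emph{pressure} $\lambda(t)=\beta|\cN(v)\cap\cI(t)|$. For a given graph, the pressure is a function of the data. Hence the hidden waning times of $v\in A$ can be integrated out within the factor of $v$. For a gap that began at time $s$, the weights of being immune and of being susceptible at time $t$ are
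\[
\phi_R(t)=e^{-\rho(t-s)},\qquad
\phi_S(t)=\int_s^t\rho e^{-\rho(y-s)}e^{-\int_y^t\lambda}\,dy.
\]
The gap contributes $\lambda(t-)\phi_S(t)$ if it ends at $t$, and $\phi_R(T)+\phi_S(T)$ if it is unfinished. Since $(\phi_R+\phi_S)'=-\lambda\phi_S$, the infection intensity of $v$ during a gap, in the filtration of the data, is
\begin{equation}\label{eq:filter}
\mu=\lambda\sigma,\quad\text{where }\sigma:=\frac{\phi_S}{\phi_R+\phi_S}\text{ satisfies }\sigma'=(1-\sigma)(\rho-\lambda\sigma),\quad\sigma(s)=0.
\end{equation}
If $\rho=\infty$, then $\sigma\equiv1$ instead. Outside gaps we set $\mu=0$.

Let $\mu^P$ and $\mu^Q$ be the intensities of $u$ computed from the pressures $\lambda^P=\beta(Z_u+|U\cap\cI|)$ and $\lambda^Q=\beta Z_u$. The hub's own factor in the likelihood ratio is
\[
\Gamma(t):=\exp\Big(\int_0^t\log\frac{\mu^P}{\mu^Q}\,dN_u-\int_0^t(\mu^P-\mu^Q)\,dy\Big).
\]
Here and below, integrands against counting processes are evaluated at left limits. For a path $x:[0,T]\to\{0,1\}$ and $w\in B$, define
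\[
\ell_w^x(t):=\exp\Big(\int_0^t\log\Big(1+\frac{x}{Z_w}\Big)dN_w-\beta\int_0^tY_w\,x\,dy\Big),\qquad
L^x(t):=\prod_{w\in B}\big(1-p+p\,\ell_w^x(t)\big).
\]
When the time argument is omitted, it is $T$. On the event $\cE:=\{Z_v(t)\ge1\text{ for all }v\text{ and all }t\le T\}$,
\begin{equation}\label{eq:LR}
\frac{d\p_{u,U}}{d\Q}=\Gamma\prod_{w\in U}\ell_w^{X_u}.
\end{equation}

The next lemma shows that the hub is hard to locate if $\Gamma$ is small and $X_u$ can be replaced by a path from a small deterministic family.

\begin{lemma}\label{lem:reduction}
Let $\cX$ be a finite set of deterministic paths, let $\bar\Gamma>0$, and put
\[
\cG:=\cE\cap\{\Gamma\le\bar\Gamma\}\cap\Big\{L^{X_u}\le2\max_{x\in\cX}L^x\Big\}.
\]
Every estimator with $|\hHD|\le b$ satisfies $\p(\{u\in\hHD\}\cap\cG)\le2\bar\Gamma|\cX|\,b/|A|$.
\end{lemma}

\begin{proof}
For $x\in\cX$, define a law $\Q_x$ for the data as follows. Draw $U$ as in Definition~\ref{def:planted} and run the epidemic on $H$, with an external source adding $\beta x(t)$ to the pressure of each vertex of $U$. This law does not depend on $u$, and $d\Q_x/d\Q=L^x$ on $\cE$.

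Fix $u$, and let $\cG'$ be the intersection of $\cE$, $\{u\in\hHD\}$ and the last event in $\cG$. As a set of data, $\cG'$ does not depend on $U$. The average of the product in \eqref{eq:LR} over $U$ is $L^{X_u}$. Therefore
\[
\E_U\,\p_{u,U}\big(\cG'\cap\{\Gamma\le\bar\Gamma\}\big)
\le\bar\Gamma\,\E_\Q\big[\one_{\cG'}L^{X_u}\big]
\le2\bar\Gamma\sum_{x\in\cX}\Q_x(u\in\hHD).
\]
Now average over $u\in A$, using $\sum_u\Q_x(u\in\hHD)\le b$.
\end{proof}

\subsection{What the neighbors reveal}

By \eqref{eq:tau}, for every path $x$ and all $t<\tau$,
\[
\ell_w^x(t)\le\Lambda:=\exp\Big(\frac{C_0(T+\log n)}{c_0d}\Big).
\]
The next lemma shows that the neighbors cannot resolve small changes in the hub's path.

\begin{lemma}\label{lem:crowd}
Let $(u,U)$ be typical. Let $\tilde x$ be a right-continuous, piecewise constant $\{0,1\}$-valued process, adapted to the data, with $\E_{u,U}\int_0^{\tau\wedge T}|X_u-\tilde x|\,dt\le\Delta$. If
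\[
\zeta:=\frac{\Lambda^2(1+T)D^2\Delta}{nd}\longrightarrow0,
\]
then $L^{X_u}/L^{\tilde x}\to1$ in $\p_{u,U}$-probability.
\end{lemma}

\begin{proof}
Write $x=X_u$, $\pi_w:=p\ell_w^x/(1-p+p\ell_w^x)$ and $a_w:=\pi_wx$. Define $\tilde\pi_w$ and $\tilde a_w$ in the same way from $\tilde x$. Before $\tau$, all four quantities lie in $[0,\bar\pi]$, where $\bar\pi:=2p\Lambda$.

We first bound $e_w:=|a_w-\tilde a_w|$. The derivative of $\pi_w$ with respect to $\log\ell_w^x$ is $\pi_w(1-\pi_w)$. So before $\tau$,
\[
e_w\le\bar\pi|x-\tilde x|+\bar\pi\,\big|\log\ell_w^x-\log\ell_w^{\tilde x}\big|.
\]
Up to time $\tau\wedge T$, the difference of logarithms is at most $\int_0^{\tau\wedge T}|x-\tilde x|\,(\beta\,dt+dN_w/Z_w)$. The intensity of $N_w$ is $\beta Y_w(Z_w+\one\{w\in U\}x)\le2\beta Z_w$, so this integral has mean at most $3\beta\Delta$. Hence
\begin{equation}\label{eq:ew}
\E_{u,U}\int_0^{\tau\wedge T}e_w\,dt\le\bar\pi(1+3\beta T)\Delta.
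\end{equation}

Next, $\log(1-p+p\ell_w^x)$ has derivative $-\beta Y_wa_w$ between infections of $w$, and it jumps by $\log(1+a_w/Z_w)$ at each of them. With $\psi_w:=\log\frac{Z_w+a_w}{Z_w+\tilde a_w}$, we get
\begin{equation}\label{eq:logL}
\log\frac{L^x(t)}{L^{\tilde x}(t)}=\sum_{w\in B}\Big(\int_0^t\psi_w\,dN_w-\beta\int_0^tY_w(a_w-\tilde a_w)\,dy\Big).
\end{equation}
Before $\tau$ we have $|\psi_w|\le e_w/Z_w$ and
\[
|Z_w\psi_w-(a_w-\tilde a_w)|=\Big|\int_{\tilde a_w}^{a_w}\frac{z}{Z_w+z}\,dz\Big|\le\frac{\bar\pi e_w}{Z_w}.
\]
So the $w$th term of \eqref{eq:logL} is a martingale plus a drift whose rate is at most $\beta(\bar\pi+\one\{w\in U\})e_w/Z_w$ in absolute value. The predictable quadratic variation of the martingale grows at rate at most $2\beta Z_w\psi_w^2\le2\beta\bar\pi e_w/Z_w$. The martingales for different $w$ have no common jumps, so they are orthogonal.

Now use \eqref{eq:ew} and $Z_w\ge c_0d$. At time $\tau\wedge T$, the mean absolute value of the total drift and the variance of the total martingale are both at most
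\[
C\,\frac{(n\bar\pi+|U|)\,\bar\pi\,(1+T)\Delta}{d}=O(\zeta).
\]
Since $\tau>T$ w.h.p., the lemma follows.
\end{proof}

\subsection{What the hub's own gaps reveal}

Let $(u,U)$ be typical. Before $\tau$, both pressures satisfy $\beta c_0k\le\lambda\le4\beta k$, where $k=D$ for $\lambda^P$ and $k=d$ for $\lambda^Q$. By \eqref{eq:filter}, $\sigma$ cannot increase while it exceeds $\rho/(\beta c_0k)$. Hence, before $\tau$,
\begin{equation}\label{eq:muupper}
\sigma\le\frac{\rho}{\beta c_0k}\qquad\text{and}\qquad\mu\le C\min\{\rho,k\}.
\end{equation}
We treat short and constant immunity separately.

\begin{lemma}\label{lem:short}
Let $\theta>0$ and fix $T$. Put $\nu:=\min\{\rho,D\}$ and $\omega:=\log d$. Then $\E_{u,U}\int_0^{\tau\wedge T}(1-X_u)\,dt=O(1/\nu)$. Moreover, w.h.p.\ every gap of $u$ that starts in $[0,T]$ has length at most $\omega/\nu$ and ends before $T$, and
\[
\Gamma\le2(\omega\nu/d)^{M_u(T)/2}.
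\]
\end{lemma}

\begin{proof}
The expected number of gaps of $u$ that start in $[0,T]$ is at most $\gamma T$. Each of them, when cut off at $\tau$, has conditional mean length at most $1/\rho+1/(\beta c_0D)=O(1/\nu)$. This proves the first claim. By Markov's inequality and Lemma~\ref{lem:active}, w.h.p.\ these gaps have total length at most $\omega/\nu=o(1)$. W.h.p.\ $u$ also has no recovery mark in $[T-\omega/\nu,T]$, so they all end before $T$.

On these events, $\int_0^T\mu^Q\,dt\le\beta d\omega/\nu=o(1)$. Also $\sigma\ge\phi_S$, so at the end of the $i$th gap,
\[
\mu^Q\ge\beta c_0d\;e^{-\beta d\omega/\nu}\big(1-e^{-\rho(S_i(u)-R_i(u))}\big).
\]
The last factor is read as $1$ if $\rho=\infty$. Otherwise it is uniform on $(0,1)$, given the history up to $R_i(u)$. So w.h.p.\ it exceeds $\omega^{-1/2}$ for all of these gaps. Together with \eqref{eq:muupper}, this gives $\mu^P/\mu^Q\le C\sqrt\omega\,\nu/d\le\omega\nu/d$ at each of the $M_u(T)/2$ re-infections of $u$.
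\end{proof}

For constant $\rho$, a whole cycle carries only $O(1/d)$ information. The reason is that the observed intensity $\mu$ relaxes to $\rho$ within time $O(1/d)$ of a recovery, whichever pressure is acting.

\begin{lemma}\label{lem:constant}
Let $\theta=0$. Then $\E_{u,U}\max\{\log\Gamma(\tau\wedge T),0\}\le1+CT/d$.
\end{lemma}

\begin{proof}
Let $(\mu,k)$ be either $(\mu^P,D)$ or $(\mu^Q,d)$, and put $F:=(1-X_u)(\mu-\rho)^2$. We work before $\tau$. By \eqref{eq:muupper}, $\mu\le C$ and $\sigma\le C/k\le1/2$ for large $n$. Within a gap and between jumps of $\lambda$, \eqref{eq:filter} gives $\mu'=\lambda(1-\sigma)(\rho-\mu)$. Hence
\[
F'=-2\lambda(1-\sigma)F\le-\beta c_0kF.
\]
The process $F$ can jump upward in two ways. It rises by $\rho^2$ when $u$ recovers. It rises by $O(1/k)$ when one of the at most $4k$ vertices counted in $\lambda$ switches, because $\mu$ then changes by $\beta\sigma$. Every vertex has at most $2\gamma T$ switches in $[0,T]$ in expectation, so the upward jumps have expected sum $O(T)$. Since $F(0)=0$ and $F\ge0$, it follows that $\E_{u,U}\int_0^{\tau\wedge T}F\,dt\le CT/k$. Applying this to both intensities gives
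\begin{equation}\label{eq:energy}
\E_{u,U}\int_0^{\tau\wedge T}(\mu^P-\mu^Q)^2\,dt\le CT/d.
\end{equation}

For the pressure $\lambda^Q$, \eqref{eq:filter} also gives $\sigma'\ge\rho-(\rho+4\beta d)\sigma$. So at time $s$ after the start of a gap, $\mu^Q\ge c\min\{1,sd\}$. In particular $\mu^P|\log(\mu^P/\mu^Q)|$ is integrable. Compensating $N_u$ in the filtration of the data, for which $\tau$ is a stopping time when $U$ is fixed, yields
\[
\E_{u,U}\log\Gamma(\tau\wedge T)=\E_{u,U}\int_0^{\tau\wedge T}\Phi\,dt,\qquad\Phi:=\mu^P\log\frac{\mu^P}{\mu^Q}-\mu^P+\mu^Q,
\]
where $\Phi=0$ outside gaps. When $s\ge1/d$ we have $\Phi\le(\mu^P-\mu^Q)^2/\mu^Q\le C(\mu^P-\mu^Q)^2$, and \eqref{eq:energy} applies. When $s<1/d$ we have $\Phi\le C(1+\log\frac1{sd})$, which integrates to $O(1/d)$ per gap. Thus $\E_{u,U}\log\Gamma(\tau\wedge T)\le CT/d$.

Finally, $1/\Gamma$ is the stochastic exponential of $\int(\mu^Q/\mu^P-1)(dN_u-\mu^Pdt)$. Stopped at $\tau$, it is a nonnegative local martingale, so its mean is at most $1$. The negative part of $\log\Gamma$ is at most $1/\Gamma$, which completes the proof.
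\end{proof}

\subsection{Fixed windows: Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $T$ is fixed and $d\ge\log^2n$, we have $\Lambda=O(1)$. In each of four cases we choose $\tilde x$, $\cX$ and $\bar\Gamma$ such that:
\begin{enumerate}
\item[(i)] $\zeta\to0$ in Lemma~\ref{lem:crowd};
\item[(ii)] outside an event of probability $o(1)$, $M_u(T)\le M$ implies $\tilde x\in\cX$ and $\Gamma\le\bar\Gamma$;
\item[(iii)] $\bar\Gamma|\cX|\,b=o(n)$.
\end{enumerate}
By Lemmas~\ref{lem:active} and~\ref{lem:crowd}, (i) and (ii) give $\p(\{M_u(T)\le M\}\setminus\cG)=o(1)$. Lemma~\ref{lem:reduction} and (iii) then prove the theorem. To check (iii), we use $b=o(n)$ when $MJ=0$ and $b=O(n^{1-MJ/2})$ otherwise.

In the first two cases $\theta\ge2\alpha-1$, and the external source is always on: $\tilde x\equiv1$ and $\cX=\{\tilde x\}$.

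\emph{Case 1: $\theta>0$ and $\theta\ge2\alpha-1$.} Here $\nu=\Theta(n^J)$ and $J\ge2\alpha-1$. Lemma~\ref{lem:short} gives $\Delta=O(1/\nu)$, so $\zeta=O(1/d)$. It also gives (ii) with $\bar\Gamma:=2(\omega\nu/d)^{M/2}$. This is $O((\omega/d)^{M/2}n^{MJ/2})$, so (iii) holds.

\emph{Case 2: $\theta=0$ and $\alpha\le1/2$.} Take $\Delta=T$, so that $\zeta=O(1/d)$. Let $\bar\Gamma\to\infty$ slowly enough that $\bar\Gamma b=o(n)$. Lemma~\ref{lem:constant} and Markov's inequality give (ii).

In the other two cases $\theta<2\alpha-1$, and the source follows the hub on a grid:
\[
h:=\sqrt d\;n^{1-2\alpha}=\sqrt d\;n^{-J/2},\qquad\tilde x(t):=X_u(h\lfloor t/h\rfloor).
\]
The paths $X_u$ and $\tilde x$ differ only in grid cells that contain a switch. We may therefore take $\Delta=2\gamma Th$, and then $\zeta=O(d^{-1/2})$.

\emph{Case 3: $\theta=0$ and $\alpha>1/2$.} Let $\cX$ consist of the paths that start at $1$ and have at most $M$ jumps, all at multiples of $h$. Then $|\cX|=O(h^{-M})=O(d^{-M/2}n^{MJ/2})$, so $|\cX|b=o(n)$. Let $\bar\Gamma\to\infty$ slowly enough for (iii). Lemma~\ref{lem:constant} again gives (ii).

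\emph{Case 4: $0<\theta<2\alpha-1$.} Now $\nu=\rho$ for large $n$, and $\rho h\to0$. Take $\bar\Gamma:=2(\omega\rho/d)^{M/2}$. Let $\cX$ consist of the paths whose zero set is the intersection of $[0,T]$ with a union of $M/2$ possibly empty intervals $[ih,i'h)$, each of length at most $\omega/\rho+h$. Lemma~\ref{lem:short} gives (ii). Each interval has $O(1/h)$ possible starting points and $O(\omega/(\rho h))$ possible lengths. Hence
\[
\bar\Gamma|\cX|=O\Big(\Big(\frac{\omega\rho}{d}\cdot\frac{\omega}{\rho h^2}\Big)^{M/2}\Big)=O\big((\omega/d)^Mn^{MJ/2}\big),
\]
which gives (iii).
\end{proof}

The cancellation of $\rho$ in Case 4 explains why $J$ is constant for $\theta<2\alpha-1$. Once both ends of a gap have been dated from the population's data, the shortness of the gap adds nothing to the exponent.

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The infectious and immune periods of an initially infected hub $v$ are independent exponentials. By Lemma~\ref{lem:echo}, the delays $I_{k+1}(v)-S_k(v)$ tend to zero in probability. So $M_v(T)$ converges in distribution to $M_\infty(T)$ along every sequence of instances.

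Suppose that $J>0$. Let $M'$ be the largest admissible integer with $M'J\le2$, and let $M$ be the next admissible integer. Theorem~\ref{thm:upper} gives worst-case success probability at least $\p(M_\infty(T)\ge M)-o(1)$. For the converse, take any graph $H$ as in Definition~\ref{def:planted}, such as a power of a cycle. Theorem~\ref{thm:lower}, with $M'$ and $b=1$, bounds the average success probability over typical planted graphs by $\p(M_\infty(T)>M')+o(1)$. Both limits equal $\p(JM_\infty(T)>2)$, because $M_\infty(T)$ is always admissible. If $J=0$, the upper bound holds for every $M'$, so the limit is zero.
\end{proof}

\subsection{Long windows: Proof of Theorem \ref{thm:long}(b)}

Since $T=o(d\log n)$, both $1+T$ and $\Lambda$ are $n^{o(1)}$. Take $\tilde x\equiv1$, $\cX=\{\tilde x\}$ and $\Delta=T$. Then $\zeta\le n^{2\alpha-1+o(1)}\to0$, so w.h.p.\ $L^{X_u}\le2L^{\tilde x}$ by Lemma~\ref{lem:crowd}. Put $\bar\Gamma:=n^{\epsilon/2}$. For typical $(u,U)$, Lemma~\ref{lem:constant} and Markov's inequality give
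\[
\p_{u,U}(\tau>T,\ \Gamma>\bar\Gamma)\le\frac{1+CT/d}{(\epsilon/2)\log n}=o(1).
\]
With Lemma~\ref{lem:active}, this shows that $\cG$ holds w.h.p. Lemma~\ref{lem:reduction} now gives $\p(u\in\hHD)\le O(n^{-\epsilon/2})+o(1)$. \qed

\section{Conclusion}\label{sec:conclusion}

For initially infected hubs and $d\ge\log^2n$, we found the exact number of re-infections needed to identify a super-spreader, across a family of models running from SIS to SIRS. The re-infection test of \cite{SG}, with a tuned threshold, attains the optimal exponent when $\theta>0$ and $\theta\ge2\alpha-1$. When $\theta<2\alpha-1$, the population's reaction to the hub is more informative than the hub's own gaps. Below degree $\sqrt n$, identification in constant time depends on re-infection being nearly immediate, and it fails for exponential immunity of any fixed mean.

Several questions remain open. Our lower bounds, like that of \cite{MS}, do not cover bounded background degrees, such as the $4$-regular graphs simulated in \cite{SG}. At $\theta=0$ and $\alpha=1/2$, we show that no fixed window suffices but do not find the optimal length. It would also be useful to have estimators that adapt to unknown $\alpha$ and $\theta$, and to treat immune periods that are not exponential.

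\end{document}
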